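# The Exact Robustness Coefficients of Krum and MultiKrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Krum and MultiKrum are standard rules for aggregating $n$ gradients of which $f<n/2$ may be adversarial. Their robustness coefficients measure the worst squared error relative to the variance of the honest gradients. These coefficients have been bounded but not determined. We compute the coefficient of Krum for all $n$ and $f$, and show that its limit has three regimes, separated by $f/n=1/4$ and $f/n=1/3$. For MultiKrum, which averages $m$ gradients, we compute the coefficient for every $m$ when $f\le n/10$. At the customary choice $m=n-f$, it equals $4f/(n-2f)$ whenever $n\ge3f$. For all parameters, it is of order $(n-m)/(n-2f)$. The proofs treat the Krum score as a distance to a measure and use its variational formula.

## 1. Introduction

In distributed learning, a server combines gradients computed by many workers. If it takes their mean, one faulty worker can move the update anywhere. Blanchard et al. (2017) proposed scoring each gradient by the sum of its squared distances to its nearest neighbors. Krum returns the gradient with the lowest score, and MultiKrum averages the $m$ gradients with the lowest scores. Both have become standard baselines in Byzantine-robust learning.

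Such rules are now compared through their robustness coefficient $\kappa$. Allouah et al. (2023) showed that gradient descent with a rule of coefficient $\kappa$ reaches squared gradient norm $O(\kappa G^2)$, where $G^2$ bounds the dispersion of the honest gradients. They proved that every rule has $\kappa\ge f/(n-2f)$, and that Krum has $\kappa\le6(n-f)/(n-2f)$. Preprocessing by bucketing (Karimireddy et al., 2022) or nearest neighbor mixing (Allouah et al., 2023) was introduced to bring such guarantees to the optimal order.

The closest earlier work is that of Bareilles et al. (2026). They singled out the smallest valid coefficient of a rule as the quantity to study, proved the first robustness guarantee for MultiKrum, and sharpened the bounds for Krum. Their results place these coefficients between upper and lower bounds. To our knowledge, the exact values have remained open.

**Our Contributions:** We compare a selected gradient with the rejected honest gradients in its own neighborhood. The scores of the latter are bounded using fractional neighborhoods, which can be tuned to make the comparison tight. This gives the following results.

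- We determine the coefficient of Krum for every $n>2f$ (Theorem 6).
- We prove that the coefficient of MultiKrum is always of order $(n-m)/(n-2f)$. MultiKrum therefore matches the order $f/(n-2f)$, without preprocessing, exactly when $n-m=O(f)$ (Theorem 8).
- We determine the coefficient of MultiKrum for every $m$ when $f\le n/10$, and over explicit ranges of $m$ for larger $f$ (Theorem 10).
- We find the best $m$ when $f\le0.19n$. It can be smaller than $n-f$, so the coefficient is not monotone in $m$ (Corollary 11).

**Organization:** Section 2 gives the definitions. Sections 3 and 4 treat Krum and MultiKrum. Section 5 evaluates the formulas, and Section 6 describes what remains open. The appendix contains all proofs.

## 2. Preliminaries

**Notation.** Fix integers $f\ge1$, $n>2f$ and $1\le m\le n-f$, and put
$$h=n-f,\qquad t=n-2f.$$
The inputs are $n$ vectors in $\mathbb R^d$. Inputs with different indices count as different elements even if they coincide. For a nonempty set $W$ of inputs, $\mu_W$ is its mean and $V_W=\sum_{x\in W}\|x-\mu_W\|^2$. We use without comment the identities
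$$\sum_{x\in W}\|y-x\|^2=V_W+|W|\,\|y-\mu_W\|^2,$$
$$V_{W\sqcup W'}=V_W+V_{W'}+\frac{|W||W'|}{|W|+|W'|}\|\mu_W-\mu_{W'}\|^2.$$

### 2.1 Krum, MultiKrum and the Robustness Coefficient

**Definition 1 (MultiKrum).** The score of an input $y$ is
$$s(y)=\min_{|N|=h}\sum_{x\in N}\|y-x\|^2,$$
where $N$ ranges over sets of inputs. A *selection* is a set $M$ of $m$ inputs whose scores do not exceed those of the other inputs. MultiKrum returns $\mu_M$. Krum is the case $m=1$.

This score discards the $f$ farthest inputs, as in Allouah et al. (2023). The original score of Blanchard et al. (2017) discards one more.

**Definition 2 (Robustness coefficient).** The coefficient $\kappa_m=\kappa_m(n,f)$ is the least $\kappa$ such that
$$\|\mu_M-\mu_S\|^2\le\kappa\sigma^2,\qquad \sigma^2:=V_S/h,$$
for every dimension, all inputs, every set $S$ of $h$ inputs, and every selection $M$.

We call the inputs in $S$ honest and the others Byzantine. Breaking ties by index gives the same coefficient, because the inputs can be relabeled. All our examples fit in dimension $t$, so our results also hold in each fixed dimension $d\ge t$.

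Given $S$ and $M$, we write $H=M\cap S$, $J=M\setminus S$ and $Z=S\setminus M$, and set
$$j=|J|,\qquad i=m-j,\qquad a=t-i,\qquad b=h-i,\qquad g=f-j.\tag{2.1}$$
Thus $|H|=i$, $|Z|=b=a+f$, and $a+g=h-m$.

### 2.2 The Score as a Distance to a Measure

The function $s/h$ is the squared $L^2$ distance to the empirical measure with mass parameter $h/n$ (Chazal et al., 2011). Call $\omega$ a *weighting* if it gives each input a weight in $[0,1]$ and the weights sum to $h$. The variational formula for this distance reads
$$s(y)=\min_\omega\sum_x\omega_x\|y-x\|^2.\tag{2.2}$$
It holds because the weightings form the convex hull of the indicators of $h$-element sets.

## 3. The Robustness Coefficient of Krum

A selected input scores no higher than any rejected input, and (2.2) bounds the latter score for any weighting. This gives our main tool.

**Lemma 3 (Comparison).** Suppose that $a\ge1$ and $y\in M$. There are a set $A\subseteq Z$ of size $a$ and a set $B$ of $g$ inputs outside $M\cup A$ such that, for every weighting $\omega$ equal to $1$ on $A$,
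$$a\|y-\mu_A\|^2+\sum_{x\in B}\|y-x\|^2\le\frac haV_A+\sum_{x\notin A}\omega_x\|x-\mu_A\|^2.\tag{3.1}$$

### 3.1 A Family of Hard Inputs

For $0\le j\le\min\{f,m\}$ and $r\in[0,1]$, use the notation (2.1) to define
$$w_j(r)=\max\{0,\ (h-2m)r^2-2gr\},\qquad
\frac1{\varphi_j(r)}=\frac ib+\frac{a\,(w_j(r)+hf/b)}{(br+f)^2}.\tag{3.2}$$

**Example 4.** Let $u$ be a unit vector. Place

- $i$ honest and $j$ Byzantine inputs at $ru$;
- $f$ honest inputs at $-u$, and $g$ Byzantine inputs at $u$;
- $a$ honest inputs at the vertices of a regular simplex that is centered at $0$, orthogonal to $u$, and has squared circumradius $w_j(r)/h$.

The inputs at $u$ mirror those at $-u$. They lower the score at $ru$, but offer the simplex vertices no closer neighbors than they already have.

**Lemma 5.** If $a\ge\max\{1,g\}$, then the inputs at $ru$ form a selection, and $\kappa_m\ge\varphi_j(r)$.

The function $\varphi_j$ increases where $w_j=0$. Elsewhere its derivative has the sign of $f(h+g)-(f(h-2m)+bg)r$. Hence, when $h>2m$, its maximum over $[0,1]$ is attained at
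$$r_j=\min\left\{1,\ \max\left\{\frac{2g}{h-2m},\ \frac{f(h+g)}{f(h-2m)+bg}\right\}\right\}.$$

### 3.2 The Exact Coefficient

**Theorem 6 (Krum).**

(a) If $n>3f$, then $\kappa_1=\max\{\varphi_0(r_0),\varphi_1(r_1)\}$, with $m=1$ in (3.2).

(b) If $2f<n\le3f$, then $\kappa_1=\dfrac{n^2}{f(n-2f)}$. In this range, $\kappa_m$ has the same value for every $m\le f$.

The two terms in (a) correspond to an honest winner and a Byzantine winner. They share a limit as $n$ grows.

**Corollary 7.** If $n\to\infty$ and $f/n\to\alpha\in(0,1/2)$, then
$$\kappa_1\to\begin{cases}
\dfrac{(1-\alpha)(1+2\alpha)}{(1-2\alpha)^2},&\alpha\le1/4,\\[2mm]
\dfrac{9\alpha}{1-2\alpha},&1/4\le\alpha\le1/3,\\[2mm]
\dfrac1{\alpha(1-2\alpha)},&\alpha\ge1/3.
\end{cases}$$

Both transitions can be seen in Example 4. At $\alpha=1/4$ the optimal simplex collapses to a point. At $\alpha=1/3$ the winner reaches the Byzantine inputs at $u$.

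## 4. The Robustness Coefficient of MultiKrum

### 4.1 The Order of the Coefficient

Up to an absolute constant, the coefficient is the number of rejected inputs divided by $n-2f$.

**Theorem 8.** For all $n>2f$ and $1\le m\le n-f$,
$$\frac{n-m}{n-2f+1}\le\kappa_m\le\frac{8(n-m)}{n-2f}.$$

### 4.2 The Exact Coefficient

Exact values are harder to obtain for $m>1$, since different selected inputs may have different neighborhoods. When $m\le n/2$, we eliminate the neighborhood from (3.1) first and then average over the selection. The simplest form of this argument gives the following bound.

**Lemma 9.** If $1\le i<t$ and $i(h-m)\ge mf$, then $\|\mu_M-\mu_S\|^2\le(1+f/i)\sigma^2$.

**Theorem 10 (MultiKrum).**

(a) If $n\ge10f$ and $m\le(n+f)/3$, then
$$\kappa_m=\max_{0\le j\le\min\{f,m\}}\varphi_j(r_j).$$

(b) If $(n-2f)^2\ge2fn$ and $(n+f)/3\le m\le n/2$, then
$$\kappa_m=\frac m{m-f}.$$

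(c) If $m\ge n/2$ and $(m-f)(n-2f)\ge fn$, then
$$\kappa_m=\frac{m-f}{n-m}\left(\frac{fn+(n-m)(n-2f)}{m(n-2f)}\right)^2.$$

(d) If $n\ge3f$, then $\kappa_{n-f}=\dfrac{4f}{n-2f}$.

The condition $(n-2f)^2\ge2fn$ means $f/n\le(3-\sqrt5)/4\approx0.191$. It implies the hypothesis of (c) for every $m\ge n/2$. In particular, parts (a)–(c) cover every $m$ when $f\le n/10$.

**Remark.** The lower bounds in Theorems 8 and 10(d) use elementary examples with two or three clusters on a line. To our knowledge, such examples already appear in Bareilles et al. (2026), and there we claim only the upper bounds as new.

**Corollary 11 (The best choice of $m$).** Suppose that $(n-2f)^2\ge2fn$, and put
$$k^*=\frac{2fn}{n+f+\sqrt{n^2-2nf-7f^2}}.$$
Then $\kappa_m$ is minimized at $m=n-\lfloor k^*\rfloor$ or $m=n-\lceil k^*\rceil$, and
$$\frac{4fn}{(n-f)^2}\le\min_m\kappa_m\le\frac{4f}{n-2f}.$$

## 5. Numerical Illustration

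For $n=100$ and $f=10$, the formulas give the following values.

| $m$ | 1 | 40 | 50 | 70 | 90 |
|---|---|---|---|---|---|
| $\kappa_m$ | 1.678 | 1.333 | 1.250 | 0.737 | 0.500 |

The bound of Allouah et al. (2023) for $m=1$ is $6.75$. The worst case for Krum here has an honest winner, since $\varphi_0(r_0)\approx1.678$ exceeds $\varphi_1(r_1)\approx1.658$.

For $n=100$ and $f=19$, the best choice is $m=79$. It gives $\kappa_{79}\approx1.221$, against $\kappa_{81}\approx1.226$ for the customary choice. The customary choice is thus not optimal, although the loss is small.

## 6. Discussion

We have determined the coefficient of Krum completely, and that of MultiKrum completely for $f\le n/10$. For larger $f$, some values of $m$ lie outside Theorems 6 and 10. For those, we know the coefficient only within the factor $8(1+1/t)\le16$ of Theorem 8.

Our upper bounds hold in every dimension, but those attained by a simplex may be improvable when $d<t$. The exact values also depend on the convention in Definition 1, and we have not computed the correction for discarding $f+1$ inputs.

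## Appendix A. Proofs of the Main Results

Write $E=\|\mu_M-\mu_S\|$. In upper bounds we may assume $E>0$.

A set attaining $s(y)$ contains at least $t$ honest inputs. Let $T_y$ consist of $t$ of them. For every input $y$,
$$V_{T_y}+t\|y-\mu_{T_y}\|^2\le s(y)\le V_S+h\|y-\mu_S\|^2.\tag{A.1}$$
The variance decomposition also gives, for nonempty $W\subseteq S$,
$$\|\mu_W-\mu_S\|^2\le\frac{h-|W|}{|W|}\,\sigma^2.\tag{A.2}$$
Finally, let $\bar s$ be the average score over $M$. It is at most the average score over any set of at least $m$ inputs.

### A.1 Proofs of the Results in Section 3

**Proof of Lemma 3.** Let $N$ attain $s(y)$. Then $|N\cap Z|\ge a$ and $|N\setminus M|\ge a+g$. Choose $A\subseteq N\cap Z$ and $B\subseteq N\setminus(M\cup A)$ of the required sizes. Then
$$s(y)\ge V_A+a\|y-\mu_A\|^2+\sum_{x\in B}\|y-x\|^2.$$
Every $z\in A$ is rejected, so (2.2) gives $s(y)\le s(z)\le\sum_x\omega_x\|z-x\|^2$. Averaging over $z\in A$ yields
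$$s(y)\le\frac haV_A+V_A+\sum_{x\notin A}\omega_x\|x-\mu_A\|^2.$$
Combine the two bounds and cancel $V_A$. ∎

**Proof of Lemma 5.** Put $v=w_j(r)/h$. Then $v\le r^2$, and
$$hv\le\max\{0,\,h-2m-2g\}=\max\{0,\,a-i-f\}\le a-1.$$
Hence $v\le(a-1)/(a+1)$. If $a=1$, the simplex is the point $0$. Otherwise its squared edge length $2av/(a-1)$ is at most $1+v$.

An input at $ru$ has score at most $s_0=a(r^2+v)+g(1-r)^2$.

For a simplex vertex, the $f$ inputs at $-u$ are at the largest distance. Its score is therefore
$$2av+m(r^2+v)+g(1+v)=s_0+w_j(r)-\big((h-2m)r^2-2gr\big)\ge s_0.$$

An input at $u$ discards the inputs at $-u$, so its score is at least $a(1+v)$. An input at $-u$ has $t$ neighbors located elsewhere, each at squared distance at least $1+v$, so its score is also at least $a(1+v)$. Since $g\le a$ and $(1-r)^2\le1-r^2$, we have $a(1+v)\ge s_0$.

The inputs at $ru$ thus form a selection. For it,
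$$hE=br+f,\qquad V_S=av+\frac{af}b+\frac{i(br+f)^2}{hb},$$
which gives $E^2/\sigma^2=\varphi_j(r)$. ∎

**Proof of Theorem 6(a).** Here $t>f$, so Lemma 5 applies for $j=0,1$ and gives the lower bound.

For the upper bound, let $M=\{y\}$, take $A,B$ from Lemma 3, and put $U=Z\setminus A$, so that $|U|=f$. Define
$$r=\|y-\mu_A\|,\quad w=\frac haV_A,\quad fP^2=\sum_{x\in U}\|x-\mu_A\|^2,\quad gq^2=\sum_{x\in B}\|x-\mu_A\|^2,$$
with $P,q\ge0$, and $q=0$ if $g=0$. Whether $i=0$ or $i=1$, we have
$$hE=b\|y-\mu_Z\|\le br+fP,\qquad V_S=V_Z+\frac{ib}h\|y-\mu_Z\|^2,\qquad V_Z\ge V_A+\frac{af}bP^2.$$
Therefore
$$\frac{\sigma^2}{E^2}\ge\frac ib+\frac{a(w+hfP^2/b)}{(br+fP)^2}.\tag{A.3}$$

*Case $r\le P$.* Apply (3.1) to the indicators of $A\cup\{y\}\cup B$ and $A\cup\{y\}\cup U'$, where $U'$ consists of the $g$ inputs of $U$ nearest to $\mu_A$. Minkowski's inequality gives $\sum_{x\in B}\|y-x\|^2\ge g(q-r)^2$, so
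$$(a-1)r^2+g(q-r)^2\le w+g\min\{P,q\}^2.$$
Since $r\le P$, the function $q\mapsto\min\{P,q\}^2-(q-r)^2$ is largest at $q=P$. Hence $w\ge(h-2)r^2-2gPr$. As $w\ge0$ and $P>0$, we get $w\ge P^2w_j(r/P)$. Now (A.3) gives $E^2/\sigma^2\le\varphi_j(r/P)$.

*Case $r>P$.* We show that $\sigma^2/E^2\ge t^2/n^2$, which equals $1/\varphi_1(1)$. Applying (3.1) to the indicator of $S$ gives $w\ge(t-2i)r^2-fP^2$. Thus
$$\frac{\sigma^2}{E^2}\ge\frac ib+\frac{a\big((t-2i)r^2+ifP^2/b\big)}{(br+fP)^2}.$$

- If $i=0$, the right side is at least $t^2/n^2$.
- If $i=1$ and $t=2$, then $n=4$, and the first term is $1/2>t^2/n^2$.
- If $i=1$ and $t\ge3$, the derivative in $P$ has the sign of $P-(t-2)r\le0$. The right side is then at least its value at $P=r$, namely $((t-1)^2+4f)/(n-1)^2$.

The last quantity exceeds $t^2/n^2$ because
$$n^2\big((t-1)^2+4f\big)-(n-1)^2t^2=4fn^2-2f(2nt-n-t)>0.\qquad∎$$

**Proof of Theorem 6(b).** On the line, place $f$ honest inputs at $-1$, $t$ honest inputs at $0$, and $f$ Byzantine inputs at $1$. Their scores are $t$, $f$ and $t$. Since $t\le f$, any $m\le f$ Byzantine inputs form a selection. It has $E=n/h$ and $\sigma^2=ft/h^2$, which gives the lower bound.

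Conversely, fix $y\in M$ and put $T=T_y$, $U=S\setminus T$, $r=\|y-\mu_T\|$ and $p=\|\mu_U-\mu_T\|$. Since $|U|=f\ge m$,
$$\bar s\le\frac1f\sum_{z\in U}\sum_{x\in S}\|z-x\|^2=V_T+tp^2+\frac nfV_U.$$
With (A.1), this gives $tr^2\le tp^2+(n/f)V_U+s(y)-\bar s$. Using $V_S\ge V_U+ftp^2/h$, we obtain
$$h^2\|y-\mu_S\|^2\le(hr+fp)^2\le n(hr^2+fp^2)\le\frac{n^2h}{ft}V_S+\frac{nh}t\big(s(y)-\bar s\big).$$
Average over $y\in M$ and apply Jensen's inequality. ∎

**Proof of Corollary 7.** For $\alpha>1/3$, use Theorem 6(b). Otherwise put $\beta=\alpha/(1-\alpha)\le1/2$. Both $\varphi_0$ and $\varphi_1$ converge uniformly on $[0,1]$ to
$$\frac{(r+\beta)^2}{(1-\beta)\big(\beta+\max\{0,r^2-2\beta r\}\big)},$$
and both $r_0$ and $r_1$ converge to $\max\{2\beta,(1+\beta)/2\}$. The resulting value is $(1+3\beta)/(1-\beta)^2$ for $\beta\le1/3$, and $9\beta/(1-\beta)$ otherwise. At $\alpha=1/3$, both parts of Theorem 6 give the limit $9$. ∎

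### A.2 Proofs of the Results in Section 4

Throughout this subsection, $k=n-m$.

**Proof of Theorem 8.** Let $c=\max\{m,\lceil n/2\rceil\}$. Place $c$ inputs at $0$, including all Byzantine ones, and place the others at $1$. Any $m$ inputs at $0$ form a selection, with $E^2/\sigma^2=(n-c)/(c-f)$. This is at least $k/t$ when $m\ge n/2$. It also gives
$$\kappa_m\ge\frac{n-1}{t+1}\qquad\text{when }m<n/2.\tag{A.4}$$
The lower bound follows.

For the upper bound, (A.1) and (A.2) give
$$\sqrt t\,\|y-\mu_S\|\le\sigma\sqrt f+\sqrt{s(y)}\tag{A.5}$$
for every input $y$. Also $\bar s\le2V_S$, by averaging (A.1) over $S$. If $m\le h/2$, averaging (A.5) over $M$ gives
$$tE^2\le\big(\sqrt f+\sqrt{2h}\big)^2\sigma^2\le5(f+h/2)\sigma^2\le5k\sigma^2.$$

Now let $m>h/2$. Since $E>0$, we have $b\ge1$. Put $\theta=j/m$ and $\zeta=b/h$. Then $\theta\le\zeta\le1$, because $bm-jh=(h-m)i\ge0$.

Averaging (A.1) over $Z$ shows that $s(y)\le V_S(1+1/\zeta)$ for $y\in M$. Apply (A.5) to the inputs in $J$, and (A.2) to $H$, to get
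$$\sqrt t\,E\le\sigma\left(\theta\sqrt f+\sqrt{(1-\theta)tb/m}+\theta\sqrt{h(1+1/\zeta)}\right).$$
Note that $b,f\le k$ and $tb/m\le2b-2f\zeta$. By Cauchy–Schwarz, the first two terms sum to at most $\sqrt{f+tb/m}\le\sqrt{k(3-\zeta)}$. The third is at most $\sqrt{k(1+\zeta)}$. The total is at most $\sqrt{8k}$. ∎

**Proof of Lemma 9.** Fix $y\in M$, take $A$ from Lemma 3, and put $U=Z\setminus A$ and $W=H\cup U$. Applying (3.1) to the indicator of $S$ gives
$$\begin{aligned}
a^2\|y-\mu_A\|^2&\le hV_A+aV_W+a(h-a)\|\mu_W-\mu_A\|^2\\
&=hV_S-(f+i)V_W\\
&\le h^2\sigma^2-fi\|\mu_H-\mu_U\|^2.
\end{aligned}$$
By Cauchy–Schwarz,
$$\|ay+f\mu_H-b\mu_Z\|^2=\|a(y-\mu_A)+f(\mu_H-\mu_U)\|^2\le(1+f/i)h^2\sigma^2.$$
The left side does not involve $A$ and is convex in $y$. The bound therefore holds on the convex hull of $M$. The hypothesis says that $h/m\ge1+f/i$, so this hull contains
$$y^*=\frac1a\left[\frac hm\sum_{x\in J}x+\left(\frac hm-1-\frac fi\right)\sum_{x\in H}x\right].$$
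Finally, $ay^*+f\mu_H-b\mu_Z=h(\mu_M-\mu_S)$. ∎

**Proof of Theorem 10(a).** The hypotheses say that $t\ge8f$ and $m\le t/3+f$. Hence $a\ge2t/3-f\ge f$ for every $j$, and Lemma 5 gives the lower bound.

For the upper bound, suppose first that $i>t/3$. Then $i(h-m)\ge2t^2/9\ge mf$, so Lemma 9 gives $E^2\le(1+3f/t)\sigma^2$. On the other hand, for $j_0=\min\{f,m\}$ and $i_0=m-j_0\le t/3$, direct calculation gives
$$\varphi_{j_0}(1)=\frac{(n-i_0)^2}{(t-i_0)^2+4fi_0}=1+\frac{3f}t+\frac{f(t-3i_0)(t+i_0+4f)}{t\big((t-i_0)^2+4fi_0\big)}\ge1+\frac{3f}t.$$
It remains to treat $i\le t/3$.

*Step 1: choice of parameters.* Move $(\theta_J,\theta_B)$ along the segments from $(0,0)$ to $(1,0)$ to $(1,1)$, and put
$$r=1-\theta_B,\qquad\tau=\frac{j\theta_J+g\theta_B}f,\qquad\gamma=i+b\tau.$$
Along this path, $\theta_B\le\tau\le1$, and either $\theta_J=1$ or $r=1$. The continuous quantity
$$(t-2i-j\theta_J)r-g\theta_B-\gamma$$
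starts at $t-3i\ge0$ and ends at $-g-h<0$. Fix a point where it vanishes. There $r>0$, and
$$\gamma\ge(t-2i)(1-\tau)-f\tau\ge t-2i-b\tau\ge t-2\gamma.$$
Thus $\gamma\ge t/3\ge2f$. Define
$$C=a-\frac{g\theta_B}r,\qquad D=C-i-j\theta_J=\frac\gamma r,\qquad\Gamma=\frac{b\gamma}f,\qquad\Theta=\Gamma+D.$$
Then $0<D\le C\le b$ and $\Gamma\ge2C$.

Since $\theta_J=1$ or $r=1$, substituting the defining equation for $\gamma$ gives
$$\gamma r-f(1-\tau)=(h-2m)r^2-2gr.$$
The left side is nonnegative because $1-\tau\le r$, so it equals $w_j(r)$. Consequently $w_j(r)+hf/b=\gamma(br+f)/b$, and $\varphi=\varphi_j(r)$ satisfies
$$\frac b\varphi=i+\frac{a\gamma}{br+f}=i+\frac{aD\Gamma}{b\Theta}.\tag{A.6}$$
From $a\ge2t/3\ge16f/3$, we get $a/b\ge16/19$ and $a/(br+f)\ge8/11$. Using $i\le t/3$ and $f\le t/8$, we conclude that
$$\frac{h-m}\varphi\ge\frac a\varphi\ge\frac{16}{19}\left(i+\frac{8t}{33}\right)\ge i+f\ge m.\tag{A.7}$$

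*Step 2: elimination of the neighborhood.* Translate so that $\mu_Z=0$. Fix $y\in M$, take $A,B$ from Lemma 3, and put $U=Z\setminus A$. The function
$$\omega=\mathbf 1_{A\cup H}+\theta_J\mathbf 1_J+\theta_B\mathbf 1_B+(1-\tau)\mathbf 1_U$$
has total $h$. It is a weighting even if $B$ meets $U$, because $\theta_B\le\tau$. Its values on $M$ do not depend on $y$.

For $x\in B$, Cauchy–Schwarz gives
$$\theta_B\|x-\mu_A\|^2\le\|y-x\|^2+\frac{\theta_B}r\|y-\mu_A\|^2.$$
Since $\mu_U=-(a/f)\mu_A$, we also have
$$V_Z=V_A+V_U+\frac{ab}f\|\mu_A\|^2,\qquad\sum_{x\in U}\|x-\mu_A\|^2=V_U+\frac{b^2}f\|\mu_A\|^2.$$
Substituting in (3.1), and using $h/a\ge1-\tau$, yields
$$\frac haV_Z\ge C\|y-\mu_A\|^2+\Gamma\|\mu_A\|^2-\sum_{x\in M}\omega_x\|x-\mu_A\|^2.$$
The coefficient of $\|\mu_A\|^2$ on the right is $\Theta>0$. Put $G=\sum_{x\in M}\omega_xx$ and minimize over $\mu_A$. For every $y\in M$, we obtain
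$$\frac haV_Z\ge C\|y\|^2-\sum_{x\in M}\omega_x\|x\|^2-\frac{\|Cy-G\|^2}\Theta.\tag{A.8}$$

*Step 3: averaging over the selection.* For $x\in M$, define
$$p_x=\frac{b\Theta}{a\Gamma}\left(\frac{h/m-\mathbf 1_H(x)}\varphi-\mathbf 1_H(x)\right),\qquad\pi_x=\frac{p_x+\omega_x}C.$$
By (A.7), $p_x\ge0$ on $H$ and $p_x\ge1$ on $J$. By (A.6), $\sum_xp_x=D$, so $\pi$ is a probability vector. Averaging (A.8) with the weights $\pi$ gives $V_S\ge\Phi$, where
$$\Phi=\frac ah\left[\sum_{x\in M}p_x\|x\|^2-\frac1\Theta\sum_{y\in M}\pi_y\|Cy-G\|^2\right]+\sum_{x\in H}\|x\|^2-\frac1h\Big\|\sum_{x\in H}x\Big\|^2.$$

Regard $\Phi$ as a quadratic form on arbitrary $m$-tuples of vectors. It is positive semidefinite, as follows. First,
$$\begin{aligned}
\sum_y\pi_y\|Cy-G\|^2&\le C^2\sum_x\pi_x\|x\|^2+\Big\|\sum_xp_xx\Big\|^2\\
&\le\sum_x\big(C(p_x+\omega_x)+Dp_x\big)\|x\|^2.
\end{aligned}$$
Since $\Theta-C-D\ge C$, the bracket in $\Phi$ is at least
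$$\frac C\Theta\sum_{x\in M}(p_x-\omega_x)\|x\|^2\ge-\sum_{x\in H}\|x\|^2.$$
The last two terms of $\Phi$ sum to at least $(b/h)\sum_{x\in H}\|x\|^2$. As $b\ge a$, we get $\Phi\ge0$.

Let $u=(\mu_M-\mu_S)/E$. Write $\mathbf x$ for the tuple of selected inputs, and put $\mathbf u=(u,\dots,u)$. The bilinear form associated with $\Phi$ satisfies
$$\begin{aligned}
\Phi(\mathbf x,\mathbf u)&=\frac{a\Gamma}{h\Theta}\sum_{x\in M}p_x\langle x,u\rangle+\frac bh\sum_{x\in H}\langle x,u\rangle\\
&=\frac b\varphi\Big\langle\mu_M-\frac1h\sum_{x\in H}x,\ u\Big\rangle=\frac{bE}\varphi.
\end{aligned}$$
The same calculation gives $\Phi(\mathbf u,\mathbf u)=b^2/(h\varphi)$. Cauchy–Schwarz for $\Phi$ now yields $E^2\le\varphi V_S/h=\varphi_j(r)\sigma^2$. ∎

**Proof of Theorem 10(b).** The condition $t^2\ge2fn$ implies $t>3f$. The function
$$(m-f)(h-m)-mf=h(m-f)-m^2$$
is concave in $m$. It equals $(t-3f)(2t+3f)/9$ at $m=(n+f)/3$, and $(t^2-2fn)/4$ at $m=n/2$. It is therefore nonnegative on the stated range. Since $1\le m-f\le i\le n/2<t$, Lemma 9 applies to every selection and gives $\kappa_m\le m/(m-f)$.

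For the lower bound, put $i=m-f\in[t/3,t/2]$, $a=t-i$, and
$$P=\frac{t-2i}i\in[0,1],\qquad hv=t-2i-fP^2=P(i-fP)\in[0,a-1].$$
Place $i$ honest inputs and all Byzantine inputs at a unit vector $u$. Place $f$ honest inputs at $-Pu$. Place the other $a$ honest inputs on a simplex as in Example 4, with squared circumradius $v$. As in the proof of Lemma 5, its squared edges are at most $1+v$.

An input at $u$ has score at most $a(1+v)$. Every other input attains its score by discarding $f$ inputs at $u$. A simplex vertex thus has score
$$av+hv+i+fP^2=a(1+v).$$
Since $i(1+P)=a$, an input at $-Pu$ has score
$$a(P^2+v)+i(1+P)^2\ge a(1+v).$$
The inputs at $u$ therefore form a selection. It has $hE=a(1+f/i)$ and $h^2\sigma^2=a^2(1+f/i)$, so $E^2/\sigma^2=m/(m-f)$. ∎

**Proof of Theorem 10(c).** Put $\ell=m-f$. Then $k+\ell=h$, $f\le k\le n/2$, $t/2\le\ell\le t$, and $\ell t\ge fn$. In particular $f\le t$.

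*Lower bound.* On the line, place $k$ honest inputs at $-1$, $\ell$ honest inputs at $0$, and $f$ Byzantine inputs at $r=(2\ell-t)/t\in[0,1]$. The score at $-1$ is $\ell$. The scores at $r$ and at $0$ are at most
$$\ell r^2+(t-\ell)(1+r)^2=\ell\qquad\text{and}\qquad fr^2+t-\ell\le tr+t-\ell=\ell,$$
respectively. The inputs at $0$ and $r$ thus form a selection, with
$$E=\frac{fr}m+\frac kh=\frac{\ell(fn+kt)}{hmt},\qquad\sigma^2=\frac{k\ell}{h^2}.$$
This attains the stated value. The construction uses only $m\ge n/2$ and $f\le t$.

*Upper bound.* Define
$$\eta=\frac{fn}{kt},\qquad\lambda=\frac{\ell(1+\eta)}h,\qquad\nu=\frac{k(1+\eta)}h.$$
The hypotheses give
$$\lambda+\nu=1+\eta,\qquad\frac{2f}t\le\eta\le\frac nt,\qquad\frac{2f}t\le\nu\le1,\qquad\nu^2\le\lambda\nu+\lambda^2.\tag{A.9}$$
The last inequality holds because $k(k-\ell)\le fn/2\le\ell^2$. It implies $\nu<2\lambda$.

By Theorem 8, $E>0$ forces $\sigma>0$. Normalize so that $\mu_S=0$ and $\sigma^2=k/\ell$. We must show that $mE\le k(1+\eta)$. Put $u=\mu_M/E$ and $X_x=-\langle u,x\rangle$.

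If $j\ge1$, let $y$ maximize $\langle u,\cdot\rangle$ on $J$, and put $F=S\setminus T_y$ and $\rho=\min_{z\in Z}\|z\|$. We have $s(y)\le V_S+h\rho^2$ and $t\mu_{T_y}=-\sum_{x\in F}x$. Hence (A.1) and Cauchy–Schwarz give
$$\|y-\mu_{T_y}\|^2\le\frac ht\Big(\rho^2+\frac1t\sum_{x\in F}\|x\|^2\Big).$$
Applying the arithmetic–geometric mean inequality to the square root, we obtain
$$\langle u,y\rangle\le R:=\frac nt+\frac{\rho^2-1}2+\frac1t\sum_{x\in F}\Big(X_x+\frac{\|x\|^2-3}2\Big).$$
If $j=0$, define $R$ using $\rho=0$ and any $F\subseteq S$ of size $f$. In both cases,
$$mE\le jR+\sum_{x\in Z}X_x.\tag{A.10}$$

Put $c_x=(j/t)\mathbf 1_F(x)$. By (A.9), the numbers $\eta-2c_x$ are nonnegative. Since $|Z|=k-g$, their sum over $Z$ is $j+\Delta$, where
$$\Delta=g(n/t-\eta)+2\sum_{x\in H}c_x\ge0.$$
As $\|x\|\ge\rho$ on $Z$,
$$j(\rho^2-1)\le\Delta+\sum_{x\in Z}(\eta-2c_x)(\|x\|^2-1).$$
Insert this in (A.10), and add the quantity $\lambda V_S/2-\sum_{x\in S}(\nu X_x+\lambda\|x\|^2/2)$, which is zero. The result is
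$$mE\le\frac{\lambda V_S}2+\frac{jn}t+\frac g2\Big(\frac nt-\eta\Big)+\sum_{x\in S}\psi_x,$$
with the following terms $\psi_x$. For $x\in Z$,
$$\psi_x=(1-\nu+c_x)\Big(X_x-\frac{\|x\|^2}2\Big)-\frac{c_x+\eta}2\le\frac{1-\nu-\eta}2.$$
For $x\in H$, where $c_x\le\nu/2<\lambda$,
$$\psi_x=(c_x-\nu)X_x-\frac{\lambda-c_x}2\|x\|^2-\frac{c_x}2\le\frac{(\nu-c_x)^2}{2(\lambda-c_x)}-\frac{c_x}2\le\frac{\nu^2}{2\lambda}.$$
The last step is an equality if $c_x=0$. Otherwise it is equivalent to $2c_x\lambda\le\lambda^2+2\lambda\nu-\nu^2$, which follows from (A.9).

Finally, substitute $|Z|=k-g$, $|H|=\ell+g$ and $V_S=hk/\ell$. Since $\nu\le1$ and $2\ell\ge t$,
$$mE\le k(1+\eta)-\frac{gh}2\Big(\frac2t-\frac\nu\ell\Big)\le k(1+\eta).\qquad∎$$

**Proof of Theorem 10(d).** The construction in part (c) gives the lower bound.

For the upper bound, translate so that $\mu_S=0$. Here $|J|=|Z|=j$, with $1\le j\le f\le h/2$. Put $z=\|\mu_Z\|$. Since the inputs in $H$ sum to $-j\mu_Z$,
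$$\sum_{x\in Z}\|x\|^2\le V_S-\frac{j^2z^2}{h-j}.$$
Averaging (A.1) over $Z$ therefore gives, for $y\in J$,
$$s(y)\le V_S+\frac hjV_S-\frac{hjz^2}{h-j}.$$
By (A.2), $z^2\le(h-j)V_S/(jh)$. Using $h\ge2j$, we get
$$\begin{aligned}
t\|y-\mu_Z\|^2&\le2\sum_{x\in T_y}\big(\|y-x\|^2+\|x-\mu_Z\|^2\big)\le2\big(s(y)+V_S+hz^2\big)\\
&\le2\Big(2V_S+\frac hjV_S+\frac{h(h-2j)}{h-j}z^2\Big)\le\frac{4hV_S}j.
\end{aligned}$$
Since $h(\mu_M-\mu_S)=\sum_{y\in J}(y-\mu_Z)$, it follows that $E^2\le4j\sigma^2/t\le4f\sigma^2/t$. ∎

**Proof of Corollary 11.** The hypothesis gives $t\ge3f+1$, so $n-1\ge5f$ and $t\ge4$. By (A.4), every $m<n/2$ has $\kappa_m\ge4f/t=\kappa_{n-f}$. It therefore suffices to minimize the formula in Theorem 10(c) over $k\in[f,n/2]$.

Its derivative in $k$ has the sign of $-Q(k)$, where
$$Q(k)=(n+2f)k^2-n(n+f)k+fn^2.$$
We have $Q(f)=2f^3>0$, $Q(2f)=-f(n-4f)(n+2f)<0$, and $Q(n/2)=n^2(4f-n)/4<0$. Hence the smaller root $k^*$ lies in $(f,2f)$. The formula decreases on $[f,k^*]$ and increases on $[k^*,n/2]$, which proves the first claim.

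For the second, $(fn+kt)^2\ge4fnkt$ gives
$$\kappa_m\ge\frac{4fn(m-f)}{tm^2}\qquad\text{for }m\ge n/2.$$
The right side decreases for $m\ge2f$ and equals $4fn/h^2$ at $m=h$. The upper bound is Theorem 10(d). ∎
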